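# From Contranominal Scales to PAC Bases: The Size of Frequency-Aware Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Probably approximately correct (PAC) algorithms for implication bases are known to be polynomial in the size of the canonical basis, which may be exponentially larger than the data. We ask when they are polynomial in the data itself. The answer is governed by the dimension $w$ of the largest contranominal scale in the context $(G,M,I)$. With high probability, the frequency-aware algorithm of Yarullin and Obiedkov, run unchanged, stops in time $2^{O(w)}\operatorname{poly}(|G|,|M|,1/\epsilon,\log(1/\delta))$. For ordinary approximation and every $\beta>4$, its output size is at most $\beta^w$ times a polynomial, and no algorithm achieves $\beta<4$. For strong approximation with fixed $\epsilon$, the worst-case number of implications needed per object is $4^{w+o(w)}$, however many attributes there are. Almost all square contexts can thus be approximated in polynomial time, although their canonical bases have superpolynomial size.

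*Keywords:* Contranominal Scales, Exact Association Rules, Formal Concept Analysis, Implications, PAC Learning, Parameterized Complexity

## 1. Introduction

The implications valid in a formal context [1] may have no short description: the canonical basis, which has the fewest implications, can be exponentially larger than the context [2, 3]. This is one of the reasons for computing bases approximately. Known PAC algorithms [2, 4, 5] run the Horn learner of Angluin, Frazier, and Pitt [6] and look for counterexamples among random attribute sets.

Uniformly random attribute sets often have little to do with the data. Yarullin and Obiedkov [5] therefore proposed drawing a set with probability proportional to its support. The resulting *frequency-aware* approximations were studied further in [7]. For either distribution, the known guarantee is total polynomial time, and the output is bounded by the size of the canonical basis. This does not tell us when approximation avoids the growth that motivated it.

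For concept lattices, the corresponding question has a structural answer. Albano and Chornomaz [8] showed that a context with $n$ attributes and no contranominal scale of dimension greater than $w$ has at most $\sum_{j\le w}\binom nj$ concepts, and that this is tight. The canonical basis of such a context can likewise have $n^{\Omega(w)}$ implications.

We show that approximation replaces the base $n$ of this power by a constant. Our main result is that the algorithm of [5], which knows nothing about $w$, stops within $2^{O(w)}$ times a polynomial number of steps. It is therefore polynomial when $w$ is logarithmic in the size of the context. For any faster growth of $w$, approximations of polynomial size need not exist. We also determine the worst-case size of a frequency-aware strong approximation, up to a constant factor when $\epsilon$ is small.

The closest earlier technique is decision list compression. Settling a conjecture from [9], Lovett, Wu, and Zhang [10] proved that every width-$w$ decision list is $\epsilon$-approximated by its $(2+\frac1w\log\frac1\epsilon)^{O(w)}$ most frequently used rules. Once a closure operator is written as a decision list, their theorem gives a version of our Theorem 1 with an unspecified constant in the exponent. To match our lower bounds, we prove a sharper estimate by a different method. The existence of a small approximation does not by itself bound the learner, whose premises may be large and change during the run. That requires a separate argument.

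Section 2 fixes notation, and Section 3 describes the algorithm and the problem. In Section 4, we bound the size of approximations from above and below. Section 5 analyzes the algorithm, and Section 6 applies the analysis to random and noisy contexts.

## 2. Preliminaries

### 2.1. Contexts, Implications, and Contranominal Scales

Let $\mathbb K=(G,M,I)$ be a formal context with $G$ and $M$ finite and nonempty, and put $n=|M|$. We write $g'$ for the set of attributes of an object $g$. For $A\subseteq M$, the set $A'$ consists of the objects $g$ with $A\subseteq g'$, and $|A'|$ is the *support* of $A$. The *closure* $A''$ consists of the attributes common to all objects in $A'$. Sets with $A=A''$ are *closed*, and they form the family $\operatorname{Int}\mathbb K$.

A set $A$ *refutes* an implication $P\to Q$ if $P\subseteq A$ and $Q\not\subseteq A$. The implication is *valid* if $Q\subseteq P''$. For an implication set $\mathcal L$, the sets refuting no member of $\mathcal L$ form the family $\operatorname{Mod}\mathcal L$ of its *models*, and $\mathcal L(A)$ is the least model containing $A$. The canonical basis has one implication for each *pseudo-intent* [1]. We only need the fact that a non-closed set whose proper subsets are all closed is a pseudo-intent.

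A set $T\subseteq M$ is *independent* if $m\notin(T\setminus\{m\})''$ for all $m\in T$. Equivalently, for each $m\in T$ there is an object $g$ with $g'\cap T=T\setminus\{m\}$. These objects and $T$ form a *contranominal scale* of dimension $|T|$. The largest size of an independent set is the *breadth* of $\mathbb K$.

Number the attributes and let $\nu(T)$ be the sum of $2^i$ over the numbers $i$ of the attributes in $T$. The *key* $\kappa(A)$ is the set $T\subseteq A$ with $T''=A''$ that minimizes $\nu(T)$. Keys are independent. To compute $\kappa(A)$, scan $A$ in decreasing order and discard each attribute whose removal preserves the closure.

### 2.2. Distributions and Approximations

For a distribution $\mathcal D$ on $2^M$, the distances introduced in [5] are

$$\operatorname{dist}(\mathcal L,\mathbb K)=\Pr_{\mathcal D}(A\in\operatorname{Mod}\mathcal L\,\triangle\operatorname{Int}\mathbb K),\qquad \operatorname{dist}_{\rm STRONG}(\mathcal L,\mathbb K)=\Pr_{\mathcal D}(\mathcal L(A)\ne A'').$$

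We call $\mathcal L$ an *$\epsilon$-approximation* if the first is at most $\epsilon$, and an *$\epsilon$-strong approximation* if the second is. The second condition implies the first.

Our upper bounds hold for every *mixture* with closed *components* $S_1,\dots,S_N$. A mixture chooses an index $g$ with some probability $\pi_g$ and then a uniformly random $A\subseteq S_g$. We call the pair $(g,A)$ a *sample*. There are two main cases.

- The *frequency distribution* $\Pr(A)=|A'|/\sum_{B\subseteq M}|B'|$ has $N=|G|$, $S_g=g'$, and $\pi_g$ proportional to $2^{|g'|}$. This is the sampling procedure of [11].
- The *uniform distribution* has $N=1$ and $S_1=M$.

The *width* of a mixture is the largest size of an independent subset of a component. It never exceeds the breadth. For the frequency distribution, it is at least the breadth minus one, since every proper subset of an independent set has positive support.

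### 2.3. A Binomial Estimate

Throughout, $w\ge1$ is an integer and

$$\Phi(\ell,w)=\sum_{j=0}^w\binom\ell j.$$

**Lemma 1.** *Let either $\sigma=0$ and $\beta>4$, or $\sigma=1$ and $\beta=11$. There are constants $c>0$ and $0<\theta<1$ such that, for all $w$, all integers $t\ge0$, and $\ell=\lceil cw\rceil+t$,*

$$2^{\sigma w-\ell}\,\Phi(\ell,w)\le\theta^t\qquad\text{and}\qquad\Phi(\ell,w)\le2^{t+1}\beta^w.$$

*For $\sigma=0$, one can take $c=\log_2\beta$.*

*Proof.* For $0<x<1$, we have $\Phi(\ell,w)\le x^{-w}(1+x)^\ell$. With $\theta=(1+x)/2$, both claims follow if $2^\sigma\theta^c\le x$ and $(1+x)^c/x\le\beta$. For $\sigma=1$, take $c=4.5$ and $x=0.3$. For $\sigma=0$ and $c=\log_2\beta$, the two conditions coincide. They hold for $x$ slightly below $1$, because $\theta^c-x$ vanishes at $x=1$ and has derivative $c/2-1>0$ there. □

## 3. Learning Frequent Implications

### 3.1. The Algorithm

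We restate Algorithm 4 of [5], with samples drawn from a mixture. Its parameters satisfy $0<\epsilon,\delta\le1/2$.

> **HornApproximation.** Start with an empty list $\mathcal H$ of implications $P_j\to Q_j$. In round $i=1,2,\dots$:
>
> 1. Test up to $q_i=\lceil\log_{1-\epsilon}\frac{\delta}{i(i+1)}\rceil$ fresh samples, stopping at the first that yields a counterexample $C$. If none does, return $\mathcal H$.
> 2. If $C$ is closed (a *positive* counterexample), replace $Q_j$ by $Q_j\cap C$ in every implication that $C$ refutes.
> 3. If $C$ is not closed (a *negative* counterexample), find the first $j$ such that $P_j\not\subseteq C$ and $P_j\cap C$ is not closed, and replace $P_j$ by $P_j\cap C$. If there is no such $j$, append $C\to M$.

In the *ordinary test*, a sampled set $A$ yields $C=A$ if $A\in\operatorname{Mod}\mathcal H\,\triangle\operatorname{Int}\mathbb K$. The *strong test* comes from [4]. If $\mathcal H(A)\not\subseteq A''$, it yields a closed set refuting $A\to\mathcal H(A)$, such as $A''$. If $\mathcal H(A)\subsetneq A''$, it yields $\mathcal H(A)$. With either test, a negative counterexample $C$ obtained from $(g,A)$ satisfies

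$$C\in\operatorname{Mod}\mathcal H\qquad\text{and}\qquad A\subseteq C\subseteq A''\subseteq S_g.\tag{1}$$

A sample yields a counterexample with probability equal to the relevant distance. Round $i$ therefore accepts a hypothesis at distance greater than $\epsilon$ with probability at most $\delta/(i(i+1))$. As in [5], the output is an $\epsilon$-approximation, or an $\epsilon$-strong one, with probability at least $1-\delta$.

### 3.2. Problem Statement

We look for guarantees that do not refer to the canonical basis:

> How many implications does a frequency-aware approximation of a context of breadth $w$ require, and how many does HornApproximation produce?

## 4. The Size of Approximations

### 4.1. How Many Implications Are Enough?

Let $T_1,\dots,T_r$ be a list of subsets of a finite set $S$, possibly with repetitions. The *cell* of the $i$th entry consists of the sets $A\subseteq S$ that contain $T_i$ and no earlier entry. The *mass* of a family of subsets of $S$ is its cardinality divided by $2^{|S|}$.

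To draw an *affine sample of dimension $\ell$*, identify subsets of $S$ with vectors in $\mathbb F_2^S$, choose $X_0,\dots,X_\ell$ independently and uniformly, and form the sets

$$A_y=X_0+y_1X_1+\dots+y_\ell X_\ell,\qquad y\in\mathbb F_2^\ell.$$

The next lemma combines two standard ideas: pairwise independent sampling, and counting dimensions of low-degree polynomials. The latter is used for exact sparsification in, for example, [12].

**Lemma 2.** *Suppose that $|T_i|\le w$ for all $i$. Let $p_i$ be the mass of the $i$th cell, and put $\Phi=\Phi(\ell,w)$. Then*

1. *every affine sample of dimension $\ell$ meets at most $\Phi$ cells;*
2. *the expected total mass of the cells it misses is at most $2^{-\ell}\Phi$;*
3. *$\sum_i\min(1,2^\ell p_i)\le2\Phi$.*

*Proof.* Fix $X_0,\dots,X_\ell$, and let $f_i\colon\mathbb F_2^\ell\to\mathbb F_2$ indicate whether $T_i\subseteq A_y$. Each coordinate of $A_y$ is an affine function of $y$, so $f_i$ is a polynomial function of degree at most $w$. Such functions form a space of dimension $\Phi$. If $A_y$ lies in the $i$th cell, then $f_i(y)=1$ and $f_j(y)=0$ for all $j<i$. Hence $f_i$ is outside the span of its predecessors. This can happen for at most $\Phi$ indices, which proves the first claim.

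Now let the sample be random. Each $A_y$ is uniform and independent of $(X_1,\dots,X_\ell)$. For $z\ne y$, the sum $A_y+A_z$ is uniform and depends only on $X_1,\dots,X_\ell$. The sets $A_y$ are therefore pairwise independent.

Let $Z_i$ count the $y$ for which $A_y$ lies in the $i$th cell. Put $\mu_i=\mathbb EZ_i=2^\ell p_i$ and $h_i=\Pr(Z_i>0)$. Then $\mathbb EZ_i^2\le\mu_i+\mu_i^2$, and the Cauchy–Schwarz inequality gives $h_i\ge\mu_i/(1+\mu_i)$. Consequently,

$$\mu_i(1-h_i)\le h_i\qquad\text{and}\qquad\min(1,\mu_i)\le2h_i.$$

The first claim gives $\sum_ih_i\le\Phi$, so summing over $i$ proves the other two. □

**Theorem 1.** *For every mixture with $N$ components and width at most $w$, and every $\ell\ge1$, there is a set $\mathcal L$ of valid implications such that*

$$|\mathcal L|\le N\,\Phi(\ell,w)\qquad\text{and}\qquad\operatorname{dist}_{\rm STRONG}(\mathcal L,\mathbb K)\le2^{-\ell}\,\Phi(\ell,w).$$

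*Proof.* For each $g$, list the independent subsets $T$ of $S_g$ by decreasing $|T''|$, breaking ties by increasing $\nu(T)$. The first entry contained in a set $A\subseteq S_g$ is $\kappa(A)$. Thus two sets lie in the same cell exactly when they have the same key.

Draw an affine sample of dimension $\ell$ in each $S_g$, and let $\mathcal L$ consist of the implications $\kappa(A_y)\to A_y''$. They are valid, and Lemma 2(1) shows that each component contributes at most $\Phi(\ell,w)$ of them. If the affine sample in $S_g$ meets the cell of $A\subseteq S_g$, then $\mathcal L$ contains $\kappa(A)\to A''$, so $\mathcal L(A)=A''$. Averaging Lemma 2(2) with weights $\pi_g$ bounds the expected strong distance by $2^{-\ell}\Phi(\ell,w)$. Some outcome does at least as well. □

When a bound $w$ is known, this proof is an algorithm. Fix $\beta>4$ and use Lemma 1 to make the expected distance at most $\epsilon/2$ with $2^\ell\le\beta^w\epsilon^{-O(1)}$. By Markov's inequality, one run gives an $\epsilon$-strong approximation with probability at least $1/2$. Adding valid implications cannot increase the distance, so the union of $\lceil\log_2(1/\delta)\rceil$ runs succeeds with probability at least $1-\delta$. The total time is $\beta^w$ times a polynomial.

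### 4.2. Would Fewer Implications Do?

Consider the contexts whose frequency distribution has width at most $w$. For each, divide the least size of a frequency-aware $\epsilon$-strong approximation by $|G|$, and let $s(w,\epsilon)$ be the supremum of these ratios. The approximations may contain invalid implications.

**Theorem 2.** *Let $0<\epsilon<1$, and let $\ell$ be the least positive integer with $\Phi(\ell,w)\le\epsilon2^\ell$.*

1. *If $\epsilon<2^{-w-5}$, then $\frac1{64}\Phi(\ell,w)\le s(w,\epsilon)\le\Phi(\ell,w)$.*
2. *If $\epsilon$ is fixed and $w\to\infty$, then $s(w,\epsilon)=4^{w+o(w)}$.*

*The lower bounds hold already for one-hot encoded data.*

*Proof.* Theorem 1 gives $s(w,\epsilon)\le\Phi(\ell,w)\le2^\ell$. The quantity $2^{-\ell}\Phi(\ell,w)$ is the probability of at most $w$ heads in $\ell$ fair tosses. It is nonincreasing in $\ell$, and Chebyshev's inequality gives $\ell\le2w+O(\sqrt w)$ for fixed $\epsilon$. This proves both upper bounds.

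For the lower bounds, we encode a Reed–Solomon code. Take $d>w$ distinct points of a finite field $F$. The objects are the $|F|^w$ polynomials of degree less than $w$. An object $g$ has the attributes $(x,g(x))$ for the $d$ chosen points $x$. Any $w$ attributes of $g$ determine $g$, and hence have closure $g'$. In particular, the width is at most $w$. Every sample $(g,A)$ has probability $1/(|G|2^d)$.

Let $\mathcal L$ be an $\epsilon$-strong approximation. Call $g$ *exceptional* if $U\subsetneq\mathcal L(U)\subseteq g'$ for some $U$ with $|U|=w-1$. In that case $|\mathcal L(U)|\ge w$, so $U$ determines $g$. There are at most $2^d|F|^{w-1}$ choices of $U$. The fraction of exceptional objects is thus at most $2^d/|F|$.

Fix $0\le r<d-w$, and consider a sample $(g,A)$ such that $g$ is not exceptional, $w\le|A|\le w+r$, and $\mathcal L(A)=A''$. Since $A''=g'\ne A$, the set $A$ refutes some $P\to Q$ in $\mathcal L$. If $|P|<w$, choose $U$ of size $w-1$ with $P\subseteq U\subseteq A$. Then $U$ also refutes $P\to Q$, and $\mathcal L(U)\subseteq\mathcal L(A)=g'$, making $g$ exceptional. Hence $|P|\ge w$.

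Such a premise determines $g$ and accounts for at most $\Phi(d-w,r)$ of the samples under consideration. It follows that

$$\epsilon\ge2^{-d}\left(\sum_{j=w}^{w+r}\binom dj-\frac{|\mathcal L|}{|G|}\,\Phi(d-w,r)\right)-\frac{2^d}{|F|}.$$

Letting $|F|\to\infty$, we obtain

$$s(w,\epsilon)\ge\frac{\sum_{j=w}^{w+r}\binom dj-\epsilon2^d}{\Phi(d-w,r)}.\tag{2}$$

For the second claim, take $r=\lceil w^{2/3}\rceil$ and $d=2w+r$. The numerator in (2) is $(1-\epsilon-o(1))2^d$, and the denominator is at most $(w+r+1)^r=2^{o(w)}$.

For the first claim, note that $\Phi(3w+5,w)\ge\Phi(2w+1,w)=4^w$. The assumption $\epsilon<2^{-w-5}$ therefore forces $\ell\ge3w+6$. Put $b_d=2^{-d}\binom dw$. For $d\ge3w$, comparing consecutive binomial coefficients gives

$$\Phi(d,w)\le2\binom dw\qquad\text{and}\qquad\frac{b_d}{b_{d+1}}=\frac{2(d+1-w)}{d+1}\ge\frac43.$$

By the minimality of $\ell$, we have $b_{\ell-1}>\epsilon/2$, so $b_{\ell-6}>(4/3)^5\epsilon/2>2\epsilon$. Applying (2) with $d=\ell-6$ and $r=0$ yields $s(w,\epsilon)\ge\epsilon2^{\ell-6}\ge\Phi(\ell,w)/64$. □

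The contexts in this proof have many objects, so they leave open whether a higher power of $|G|$ could replace the factor $4^w$. The following family rules this out.

**Example 1.** Let $1\le a<b$. The attributes are $m_0$ and $k$ disjoint blocks $B_1,\dots,B_k$ of size $b$. For every $i$, there is an object with attribute set

- $X\cup(M\setminus B_i)$ for each $X\subseteq B_i$ of size $a$;
- $X\cup(M\setminus(B_i\cup\{m_0\}))$ for each $X\subseteq B_i$ of size $a-1$.

Thus $|G|=k\binom{b+1}a$ and $n=kb+1$. The case $a=1$, $b=2$ is Kuznetsov's context [3].

The closure of $A$ is obtained by adding every block that meets $A$ in more than $a$ attributes, and adding $m_0$ if every block meets $A$ in at least $a$ attributes. An independent set therefore has at most $a+1$ attributes in each block, and the breadth is at most $k(a+1)+1$.

Call $A$ *balanced* if it omits $m_0$ and has exactly $a$ attributes in each block. A balanced set has positive support and is not closed, while all its proper subsets are closed. This gives $\binom ba^k$ pseudo-intents. For $a=1$ and $b\ge k$, the canonical basis has $n^{\Omega(k)}$ implications, although the breadth is at most $2k+1$.

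**Theorem 3.** *Let $a\to\infty$, let $k=k(a)\to\infty$ with $k\le a/\log_2(2a)$, and put $w=k(a+1)+1$. There are contexts of breadth at most $w$ and values of $\epsilon$ with*

$$\log(|G||M|)=\Theta(a),\qquad\log(1/\epsilon)=O(a),$$

*for which every $\epsilon$-approximation, under the frequency or the uniform distribution, has at least $4^{(1-o(1))w}$ implications.*

*Proof.* Take Example 1 with $b=2a$. The number of balanced sets is

$$B=\binom{2a}a^k\ge\frac{4^{ak}}{(2a)^k}\ge4^{ak}2^{-a}.$$

Set $\epsilon=B/(2n|G|2^n)$. Then $1/\epsilon\le4n|G|2^a$, and the stated estimates hold.

Let $\mathcal L$ be an $\epsilon$-approximation. Call a set an *error* if it has positive support and lies in $\operatorname{Mod}\mathcal L\,\triangle\operatorname{Int}\mathbb K$. Under either distribution, each error has probability at least $1/(|G|2^n)$. Hence there are at most $B/(2n)$ errors.

Let $A$ be a balanced set that is not a premise in $\mathcal L$. If $A$ is a model of $\mathcal L$, it is an error. Otherwise, $A$ refutes some $P\to Q$ in $\mathcal L$ with $P\subsetneq A$. For $m\in A\setminus P$, the closed set $A\setminus\{m\}$ refutes the same implication and is an error. Each error arises in these ways from at most $n$ balanced sets. Therefore, $|\mathcal L|\ge B/2=4^{(1-o(1))w}$. □

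Here every fixed polynomial in $|G|$, $|M|$, and $1/\epsilon$ is $2^{o(w)}$. Thus no bound of the form $\beta^w\operatorname{poly}(|G|,|M|,1/\epsilon)$ holds with $\beta<4$. Since $k$ may grow arbitrarily slowly, polynomial size also fails as soon as superlogarithmic breadth is allowed.

## 5. The Running Time of the PAC Algorithm

We now show that HornApproximation finds a small approximation without computing keys or being given $w$. The latter matters because finding a largest contranominal scale is NP-hard [13].

The first step extracts a combinatorial pattern from any long hypothesis. It develops the observation, central to [6], that a counterexample always refines the first premise it can.

**Lemma 3.** *Suppose that the mixture has width at most $w$ and that, after some round, $\mathcal H$ has $k$ implications. Then there are samples $(g_j,A_j)$ from $k$ different rounds so far, attributes $m_j$, and sets $T_j\subseteq S_{g_j}$ of size at most $w$, for $1\le j\le k$, such that*

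$$T_i\not\subseteq A_j\cup T_j\qquad\text{whenever }i<j\text{ and }m_i=m_j.$$

*With the ordinary test, we also have $T_j\subseteq A_j$.*

*Proof.* Assign each negative counterexample to the position in $\mathcal H$ that it creates or refines. The updates preserve three properties: $P_j$ is not closed, $P_j$ is the intersection of the counterexamples assigned to $j$, and $P_j''\subseteq Q_j$.

Choose $m_j\in P_j''\setminus P_j$ and put $T_j=\kappa(P_j)$. Some counterexample $C_j$ assigned to $j$ omits $m_j$. Let $(g_j,A_j)$ be the sample that produced it. By (1),

$$A_j\cup T_j\subseteq C_j\subseteq S_{g_j}.$$

Since $T_j$ is independent, $|T_j|\le w$. With the ordinary test, $C_j=A_j$.

Let $i<j$, and let $P\to Q$ be the implication at position $i$ when $C_j$ was processed. Then $T_i\subseteq P_i\subseteq P$. Position $i$ was passed over, so either $P\cap C_j$ is closed or $P\subseteq C_j$. In the second case, $P''\subseteq Q\subseteq C_j$, because $C_j$ was a model of the hypothesis. In both cases, $(P\cap C_j)''\subseteq C_j$.

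If $T_i\subseteq A_j\cup T_j$, then $T_i\subseteq P\cap C_j$, and so $m_i\in T_i''\subseteq C_j$. Hence $m_i\ne m_j$. □

The set $T_i$ may depend on samples drawn after $A_j$, so we cannot treat the two as independent. We instead confine almost all the $A_j$ to one of a few families of small mass that are fixed in advance. The use of a short "fingerprint" for this purpose follows the container method of Kleitman and Winston [14]. The passage from $A$ to $A\cup T$ resembles the encoding argument in [10].

**Lemma 4.** *Let $|S|\le n$, $\ell\ge1$, and $\sigma\in\{0,1\}$. Put $\Phi=\Phi(\ell,w)$ and $\eta=2^{\sigma w+1-\ell}\Phi$. There is a collection of at most $(n+2)^{2w\Phi}$ families $\mathcal E\subseteq2^S$, each of mass at most $\eta$, with the following property.*

*Let $(A_j,T_j)$ be any finite sequence of pairs of subsets of $S$ such that $|T_j|\le w$ and $T_i\not\subseteq A_j\cup T_j$ for $i<j$. If $\sigma=0$, assume also that $T_j\subseteq A_j$. Then some family in the collection contains $A_j$ for all but at most $2\Phi$ indices $j$.*

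*Proof.* All list entries below are subsets of $S$ of size at most $w$. Call such a set $T$ *light after* a list $V$ if, when appended to $V$, it has a cell of mass less than $2^{-\ell}$. Otherwise, call it *heavy after* $V$.

A *fingerprint* is a list $V=(V_1,\dots,V_r)$ in which every entry is heavy after its predecessors. By Lemma 2(3), $r\le2\Phi$. The number of fingerprints is therefore at most

$$\big((n+1)^w+1\big)^{2\Phi}\le(n+2)^{2w\Phi}.$$

Extend a fingerprint $V$ to a list $V^+$ as follows. For each $i=0,\dots,r$, insert directly after $V_i$, in a fixed order, all sets that are light after $(V_1,\dots,V_i)$. For $i=0$, insert them at the front. Additional predecessors can only shrink a cell, so every inserted entry has a cell of mass less than $2^{-\ell}$ in $V^+$. By Lemma 2(3), these cells have total mass at most $2^{1-\ell}\Phi$.

For $\sigma=0$, let $\mathcal E_V$ be the union of these cells. For $\sigma=1$, let $\mathcal E_V$ consist of the sets $A$ such that $A\cup T$ lies in the cell of $T$ for some inserted entry $T$. The map $A\mapsto A\cup T$ is at most $2^w$-to-one. In both cases, $\mathcal E_V$ has mass at most $\eta$.

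Given a sequence as in the statement, scan $T_1,T_2,\dots$ and keep each set that is heavy after those already kept. This produces a fingerprint $V$, so at most $2\Phi$ sets are kept.

Suppose that $T_j$ is not kept, and that $V_1,\dots,V_i$ were kept before it. Then $T_j$ is among the entries inserted directly after $V_i$. The set $W=A_j\cup T_j$ contains $T_j$ and none of $V_1,\dots,V_i$. Hence $W$ lies in the cell of some inserted entry $T$. If $\sigma=0$, then $A_j=W\in\mathcal E_V$. If $\sigma=1$, then $T\subseteq A_j\cup T\subseteq W$, so $A_j\cup T$ lies in the same cell, and again $A_j\in\mathcal E_V$. □

**Theorem 4.** *Fix any $\beta>4$ for the ordinary test, or $\beta=11$ for the strong test. Run HornApproximation on a mixture with $N$ components and width at most $w$. With probability at least $1-\delta$, both the number of samples it draws and the number of implications it returns are at most*

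$$\beta^w\,N\left(\frac n\epsilon\log_2\frac N\delta\right)^{O(1)},$$

*where the implied constant depends only on $\beta$.*

*Proof.* We may assume $w\le n$. Put $\sigma=0$ for the ordinary test and $\sigma=1$ for the strong test. For an integer $\ell$ to be chosen below, take $\Phi$ and $\eta$ from Lemma 4, and define

$$u=2w\Phi\ln(n+2)+\ln\frac N\delta,\qquad K=\lceil2Nn(2\Phi+u)\rceil+1,\qquad R=(2n+1)K,\qquad L=Rq_R.$$

Assume for now that

$$4n(2n+1)\,q_R\,\eta\le1,\tag{3}$$

which is equivalent to $2n\eta L\le K/2$.

Regard the samples as an infinite independent sequence generated before the run. Apply Lemma 4 to every component $S_g$. For each resulting family $\mathcal E$, let $Y_{g,\mathcal E}$ count those of the first $L$ samples that have index $g$ and a set in $\mathcal E$. This variable is binomial with mean at most $L\pi_g\eta$. Therefore, $\mathbb E\,e^{Y_{g,\mathcal E}}\le e^{2L\pi_g\eta}$, and

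$$\Pr(Y_{g,\mathcal E}\ge2L\pi_g\eta+u)\le e^{-u}.$$

There are at most $N(n+2)^{2w\Phi}=\delta e^u$ such variables. With probability at least $1-\delta$, all of them satisfy $Y_{g,\mathcal E}<2L\pi_g\eta+u$. Suppose that this event occurs.

Every counterexample creates an implication, shrinks a premise, or shrinks a conclusion. A hypothesis with $k$ implications has thus processed at most $(2n+1)k$ counterexamples. If $\mathcal H$ ever reaches $K$ implications, it does so within $R$ rounds. Since $q_i$ is nondecreasing, at most $L$ samples have been drawn by then.

Apply Lemma 3 at that moment and group the positions $j$ by the pair $(g_j,m_j)$. Each group, in its original order, satisfies the assumptions of Lemma 4. A group with index $g$ therefore has at most $2\Phi+u+2L\pi_g\eta$ members. Summing over the groups gives

$$K\le Nn(2\Phi+u)+2n\eta L<\frac K2+\frac K2,$$

a contradiction. Hence $\mathcal H$ always has fewer than $K$ implications, and the algorithm stops within $R$ rounds and $L$ samples.

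It remains to satisfy (3). Put $\Lambda=(n/\epsilon)\log_2(N/\delta)\ge2$, and take $\ell=\lceil cw\rceil+t$ as in Lemma 1. Then $\eta\le2\theta^t$ and $\Phi\le2^{t+1}\beta^w$. Since $w\le n$,

$$q_R\le1+\frac1\epsilon\ln\frac{R(R+1)}\delta=O\!\left(\frac{t+n+\log(N/\delta)}\epsilon\right).$$

The left side of (3) is thus $O(\Lambda^3(t+1)\theta^t)$, so (3) holds for some $t=O(\log\Lambda)$. With this choice, both $K$ and $L$ are at most $\beta^wN\Lambda^{O(1)}$. □

Testing a sample and updating $\mathcal H$ take $O(|\mathcal H|+1)$ closure computations and polynomial additional time. A closure can be computed from the context, or with $n$ queries asking whether an implication is valid. Together with Section 3.1, this gives the following.

**Corollary 1.** *Let $\mathbb K$ have breadth at most $w$. With either test and with probability at least $1-2\delta$, HornApproximation returns the required approximation*

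1. *in time $2^{O(w)}\operatorname{poly}(|G|,|M|,1/\epsilon,\log(1/\delta))$ under the frequency distribution, given the context;*
2. *in time $2^{O(w)}\operatorname{poly}(|M|,1/\epsilon,\log(1/\delta))$ under the uniform distribution, given only an implication oracle.*

## 6. Random and Noisy Contexts

A constant rate of missing entries destroys all contranominal scales of more than logarithmic dimension. The next statement covers both random contexts and arbitrary contexts from which each cross is deleted independently with probability $\rho$.

**Corollary 2.** *Fix $\rho>0$. Suppose that the events $(g,m)\in I$ are independent and each has probability at most $1-\rho$. With probability at least $1-2\delta-1/(|G||M|)$, HornApproximation with the strong test returns a frequency-aware $\epsilon$-strong approximation in time polynomial in $|G|$, $|M|$, $1/\epsilon$, and $\log(1/\delta)$.*

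*Proof.* A contranominal scale of dimension $k$ has $k(k-1)$ crosses. The probability that one exists is at most $(|G||M|)^ke^{-\rho k(k-1)}$. This is at most $1/(|G||M|)$ for $k=1+\lceil2\rho^{-1}\ln(|G||M|)\rceil$. Now apply Corollary 1. □

For random contexts, Kahn and Bazin [15] obtained quasi-polynomial estimates for the basis of proper premises. The canonical basis is superpolynomial too, even if implications of zero support are ignored. Corollary 2 therefore does not follow from bounds in terms of that basis.

**Proposition 1.** *With probability $1-o(1)$, a uniformly random $n\times n$ context has at least $n^{(1-o(1))\log_2n}$ pseudo-intents of positive support.*

*Proof.* Fix an attribute $m_0$. Choose an integer $t$ such that $p=2^{-t-1}$ satisfies $2\ln n\le np<4\ln n$. For a $t$-element set $T\subseteq M\setminus\{m_0\}$, let $E_T$ be the event that $T\to\{m_0\}$ is valid. For large $n$, we have $\Pr(E_T)=(1-p)^n\ge n^{-5}$.

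If two such sets $T$ and $U$ share at most $t/2$ attributes, an object refutes both implications with probability at most $2^{-3t/2}=o(1/n)$. Hence $\Pr(E_T\cap E_U)\le(1+o(1))\Pr(E_T)^2$. The remaining pairs form a fraction at most $2^t(t/(n-1))^{t/2}=o(n^{-10})$ of all pairs. By Chebyshev's inequality, with probability $1-o(1)$, the number of sets satisfying $E_T$ is

$$(1+o(1))\binom{n-1}t(1-p)^n=n^{(1-o(1))\log_2n}.$$

Conditioned on $E_T$, the objects remain independent. For $x\in T$ and $m\notin T\setminus\{x\}$, each object has all of $T\setminus\{x\}$ but neither $x$ nor $m$ with probability at least $p$. It also has all of $T\cup\{m_0\}$ with probability at least $p$. All these patterns occur except with probability at most $(tn+1)e^{-np}=o(1)$.

When they do, $T$ has positive support and every $T\setminus\{x\}$ is closed. Taking intersections shows that all proper subsets of $T$ are closed. Since $m_0\in T''$, the set $T$ is a pseudo-intent. By Markov's inequality, with probability $1-o(1)$, this applies to all but a vanishing fraction of the sets counted above. □

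## 7. Summary and Outlook

In a context of breadth $w$, the exact implication theory may require $|M|^{\Omega(w)}$ implications. A frequency-aware strong approximation of fixed accuracy requires only $4^{w+o(w)}$ per object, and this is tight. The existing PAC algorithm has single-exponential dependence on $w$ without modification. Logarithmic breadth is exactly the range in which a bound on breadth alone guarantees approximations of size polynomial in the context and $1/\epsilon$.

Two gaps remain. With the ordinary test, the base of the exponential in the output size of HornApproximation is optimal. With the strong test, we have only placed it between $4$ and $11$, although the procedure of Section 4.1 achieves every base above $4$. Also, Theorem 3 uses an accuracy that is polynomially small in the size of the context, while Theorem 2 uses many objects. We do not know whether the base $4$ is necessary when $\epsilon$ is constant and the context has size $2^{o(w)}$.
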